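# Clustering with Outliers to Maximize the Ratio of Split to Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ objects with metric dissimilarities, we wish to discard at most $z$ of them and group the rest into exactly $k$ clusters. The *split* of such a clustering is the smallest dissimilarity between two clusters, and its *diameter* is the largest dissimilarity inside a cluster. We give a deterministic polynomial-time algorithm that approximates the best ratio of split to diameter within a factor of $12+4\sqrt6<22$, with no additional clusters or outliers. For every fixed $k$ we determine the best polynomial-time factor exactly, assuming P $\ne$ NP: it is 2 for $k=2$ and 4 for $k\ge3$. When $k$ is part of the input, every factor below 5 is NP-hard. We also settle the outlier version of the single-linkage objective: the maximum split can be approximated within a factor of 2 for all $k$ and $z$, and this factor is optimal for every $k\ge3$.

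## 1. Introduction

Good clusters are both homogeneous and well separated, and the diameter and the split are classical measures of these two properties. Single linkage maximizes the split [Delattre & Hansen, 1980], and farthest-point clustering approximates the minimum diameter within a factor of 2 [Gonzalez, 1985]. The ratio of the two quantities is known as the Dunn index [Dunn, 1973]. Wang and Chen [2012] studied it as an optimization criterion. They solved the case $k=2$ exactly, and for $k\ge3$ they proved NP-hardness and gave a 2-approximation for metric inputs. Later work approximates the Pareto set of separation and homogeneity [Arutyunova et al., 2024] and maximizes the split under lower bounds on cluster sizes [Laber & Murtinho, 2023].

These algorithms cluster every object. A thin chain of noise between two groups can therefore make the split of every reasonable partition very small. The natural remedy is to discard some objects. For homogeneity alone this is well understood: $k$-center with outliers has a greedy 3-approximation [Charikar et al., 2001] and an optimal 2-approximation [Chakrabarty et al., 2016]. Less is known for separation. Robust linkage methods have guarantees under distributional or structural assumptions [Chaudhuri & Dasgupta, 2010; Balcan et al., 2014]. Har-Peled and Rogge [2021] determine how large separated clusters in $\mathbb R^d$ can be in the worst case. They ask for approximation algorithms relative to the given input, with quality measured by the size of the smallest cluster. We know of no previous approximation guarantee for the split, or for its ratio to the diameter, under a general outlier budget.

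The difficulty is that the objects to be discarded need not be far from anything. Take the points $1,\dots,3q$ on a line, with $k=2$ and $z=q$. Discarding the middle third gives a ratio above 1. Discarding the last third is just as good for the diameter, but leaves a ratio of at most $1/(q-1)$. Moreover, the algorithms of Wang and Chen are guided by a minimum spanning tree, which now depends on the unknown outliers.

In this paper, we choose the outliers and the clusters together. Table 1 lists the results.

*Table 1. Polynomial-time approximation factors. The last two columns are proved here.*

| Criterion | No outliers | With outliers | NP-hard below |
|---|---|---|---|
| split, $k=2$ | exact | exact | – |
| split, $k\ge3$ fixed or in the input | exact | 2 | 2 |
| ratio, $k=2$ | exact | 2 | 2 |
| ratio, fixed $k\ge3$ | 2 | 4 | 4 |
| ratio, $k$ in the input | 2 | $12+4\sqrt6$ | 5 |

Our main tool is a local search that gives up half of the split but keeps as many objects and clusters as required. Several ingredients are borrowed. Its minimum-cut moves, and the summation over optimal clusters in its analysis, follow the expansion algorithm of Boykov et al. [2001]. Krauthgamer and Roughgarden [2011] similarly accept a narrower margin to approximate padded decompositions, where the number of clusters is free. Pricing the number of clusters goes back to Jain and Vazirani [2001], and our greedy choice of dense balls adapts Charikar et al. [2001]. The new steps are those that meet both budgets exactly while keeping the clusters apart (Lemmas 4.4 and 4.7).

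Section 2 states the problems and Section 3 proves the lower bounds. Section 4 gives the algorithms and their analysis. Section 5 closes with the remaining questions.

## 2. Preliminary and Problem Formulation

The input is a weighted complete graph on a set $V$ of $n$ objects. Its weights $d(u,v)$ are positive and satisfy the triangle inequality, and $d(v,v)=0$. For $X,Y\subseteq V$, write

$$dMin(X,Y)=\min_{x\in X,\,y\in Y}d(x,y),\qquad d(X)=\max_{x,y\in X}d(x,y).$$

A minimum over an empty set is $+\infty$. The ball $\{v:d(c,v)\le\delta\}$ is denoted by $B(c,\delta)$. A family of sets is *$\sigma$-separated* if $dMin(X,Y)\ge\sigma$ for every two of its members.

We are also given integers $k\ge2$ and $z\ge0$. Throughout, $m=n-z\ge k$.

**Definition 2.1.** A *feasible clustering* is a family $P=\{C_1,\dots,C_k\}$ of exactly $k$ nonempty disjoint subsets of $V$ with $\sum_i|C_i|\ge m$. Its *split* and *diameter* are

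$$s(P)=\min_{i\ne j}dMin(C_i,C_j),\qquad d(P)=\max_i d(C_i).$$

**Definition 2.2.** The *robust maxmin split* problem is to maximize $s(P)$ over feasible clusterings. The *robust MRSD* problem (maximizing the ratio of split to diameter) is to maximize $s(P)/d(P)$. For the latter we assume $m>k$, so that $d(P)>0$.

For $z=0$, robust MRSD is the problem of Wang and Chen. An algorithm has *factor* $\alpha$ if it always returns a feasible clustering whose value is at least $1/\alpha$ times the optimum.

**Definition 2.3.** A pair $(\sigma,\delta)$ with $\sigma>0$ is *attainable* if some feasible clustering $P$ has $s(P)\ge\sigma$ and $d(P)\le\delta$. We call $P$ a *witness*.

We use two facts about the maximum size $\alpha(H)$ of an independent set in a graph $H$.

1. Deciding whether $\alpha(H)\ge q$ is NP-hard even if a proper 3-coloring of $H$ is supplied. Indeed, subdividing every edge twice raises $\alpha$ by exactly the number of edges [Poljak, 1974]. The result is colored by giving the old vertices color 0 and the two new vertices on each edge colors 1 and 2.
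2. Under the Exponential Time Hypothesis (ETH), whether $\alpha(H)\ge k$ cannot be decided for $h$-vertex graphs in time $f(k)h^{o(k)}$ for any computable $f$ [Chen et al., 2006].

## 3. The Hardness of Robust MRSD

We begin with a fixed $k\ge2$. Let $H=(W,F)$ have $h$ vertices and a proper coloring $\varphi:W\to\{0,1,2\}$, and let $1\le q\le h$. For each $i\in\mathbb Z_k$, create a *block* $V_i=(W\times\{i\})\cup Z_i$, where $Z_i$ consists of $kh$ new objects. The following pairs have weight 1:

- any two objects of the same block, except $(u,i),(v,i)$ with $uv\in F$;
- $(u,i),(v,j)$ with $i\ne j$ and $uv\in F$.

All other pairs have weight 2, so the triangle inequality holds. Put $m=k(kh+q)$, that is, $z=k(h-q)$.

**Lemma 3.1.** The instance has the following properties.

(a). If $\alpha(H)\ge q$, some feasible clustering has split 2 and diameter 1.

(b). If $\alpha(H)<q$, every feasible clustering has diameter 2.

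(c). If $\alpha(H)<q$ and $k\ge3$, every feasible clustering has split 1.

**Proof.** (a). Take $C_i=(I\times\{i\})\cup Z_i$ for an independent set $I$ of size $q$.

For (b) and (c), let $P$ be feasible and let $S$ be the union of its clusters. Since $z<kh$, there is an object $p_i\in S\cap Z_i$ for every $i$. Also,

$$|S\cap(W\times\mathbb Z_k)|\ge kq>k\,\alpha(H).\qquad(1)$$

(b). Suppose $d(P)\le1$. The $k$ objects $p_i$ are at mutual distance 2, so each cluster contains exactly one of them. An object $(u,i)\in S$ is at distance 2 from $p_j$ for $j\ne i$, and hence lies in the cluster of $p_i$. Thus $\{u:(u,i)\in S\}$ is independent for every $i$, contradicting (1).

(c). Suppose $s(P)=2$. Every object of $S\cap V_i$ is within distance 1 of $p_i$, so $S\cap V_i$ lies in one cluster. There are exactly $k$ nonempty clusters, so they are the sets $S\cap V_i$.

The $k$ sets $L_a=\{(u,\varphi(u)+a):u\in W\}$, $a\in\mathbb Z_k$, partition $W\times\mathbb Z_k$. Since $k\ge3$, the copies in $L_a$ of two adjacent vertices lie in different blocks and are at distance 1. They cannot both belong to $S$. Hence $|S\cap L_a|\le\alpha(H)$ for every $a$, contradicting (1). □

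The optimal ratio is therefore 2 in case (a), at most 1 in case (b), and $1/2$ in case (c). This gives the following theorem.

**Theorem 3.1.** It is NP-hard to approximate robust MRSD within any factor below 2 for $k=2$, or within any factor below 4 for any fixed $k\ge3$. For every fixed $k\ge3$, it is NP-hard to approximate robust maxmin split within any factor below 2.

Now let $k$ be part of the input. Given any graph $H=(W,F)$ with $h\ge k\ge2$ vertices, put $M=kh$ and $L=hM$. For each $u\in W$, the block $V_u$ consists of $h$ *body objects* $(u,x)$, $x\in W$, and $L$ *ports* $(u,v,a)$, $v\in W$, $1\le a\le M$. For $uv\in F$, each pair $\{(u,v,a),(v,u,a)\}$ is a *link*. No object lies in two links. The weights are as follows.

- Inside $V_u$, the pair $(u,x),(u,y)$ has weight 2 if $xy\in F$. All other pairs have weight 1.
- Between $V_u$ and $V_v$ with $uv\in F$, links have weight 2 and all other pairs have weight 3.
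- Between distinct blocks $V_u$ and $V_v$ with $uv\notin F$, all weights are 5.

Put $m=k(L+k)$.

The triangle inequality clearly holds inside a block. If exactly two objects of a triangle share a block, their weight is 1 or 2, while the other two weights are at least 2 and differ by at most 1. If the three objects lie in three blocks, at most one side is a link, so any two sides sum to at least 5. Thus the weights form a metric.

**Lemma 3.2.** If $\alpha(H)\ge k$, some feasible clustering has ratio 5. Otherwise every feasible clustering has ratio at most 1.

**Proof.** Let $I$ be an independent set of size $k$. For each $u\in I$, form a cluster from the ports of $V_u$ and the objects $(u,x)$, $x\in I$. This clustering is feasible, with diameter 1 and split 5.

Now let $\alpha(H)<k$, and suppose a feasible $P$ has $s(P)>d(P)$. Choose one object from each cluster. Two of them lie in equal or adjacent blocks, so $s(P)\le3$ and $d(P)\le2$. Consequently each cluster is contained in a block or is a single link. In particular, each cluster has at most $h$ body objects and at most $L$ ports. It follows that $P$ covers at least $m-kh>kL-M$ ports.

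If a cluster were a link, or two clusters lay in one block, $P$ would cover at most $(k-1)L+2\le kL-M$ ports. So the clusters lie in $k$ distinct blocks, and fewer than $M$ ports of these blocks are uncovered. Two of the blocks are adjacent, and one of the $M$ links between them has both ends covered. Hence $s(P)\le2$.

Some cluster has at least $L+k$ objects, and thus at least $k$ body objects. Two of these correspond to adjacent vertices, so $d(P)\ge2$. This contradicts $s(P)>d(P)$. □

The construction has polynomial size and preserves $k$, so we obtain the following theorem.

**Theorem 3.2.** When $k$ is part of the input, it is NP-hard to approximate robust MRSD within any factor below 5. Under ETH, no such factor can be achieved in time $f(k)n^{o(k)}$.

## 4. The Proposed Algorithms

The split and diameter of an optimal clustering are among the $O(n^2)$ input weights. We can therefore try all pairs $(\sigma,\delta)$ and return the best feasible clustering found. It suffices to analyze an attainable pair.

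For the current $\sigma$, define the *neighborhood* of $X\subseteq V$ by

$$N(X)=\{v\in V:dMin(\{v\},X)<\sigma/2\}.$$

Note that $X\subseteq N(X)$. The algorithms for $k\ge3$ rest on two observations.

**Lemma 4.1.** If $X_1,\dots,X_q$ are $\sigma$-separated, then $N(X_1),\dots,N(X_q)$ are disjoint.

**Proof.** An object in both $N(X_i)$ and $N(X_j)$ would give $dMin(X_i,X_j)<\sigma$. □

**Lemma 4.2.** Given $c\in A\subseteq V$, a number $a>0$ and prices $\pi:V\to\mathbb R_{\ge0}$, one minimum cut finds a set $X$ with $c\in X\subseteq A$ that maximizes $a|X|-\sum_{v\in N(X)}\pi(v)$.

**Proof.** This is a maximum closure problem [Picard, 1976]. Take a node $x$ for each $x\in A$ and a separate node $v'$ for each $v\in V$. Join the source to $c$ with infinite capacity and to every other $x\in A$ with capacity $a$. Join $x$ to $v'$ with infinite capacity if $d(x,v)<\sigma/2$, and join $v'$ to the sink with capacity $\pi(v)$. For $c\in X\subseteq A$, the cheapest cut whose source side meets $A$ in $X$ has capacity $a|A\setminus X|+\sum_{v\in N(X)}\pi(v)$. □

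### 4.1 An Algorithm for Bipartition

For each pair $c_1,c_2$ with $d(c_1,c_2)\ge\sigma$, let

$$A_1=\{v\in B(c_1,\delta):d(v,c_2)\ge\sigma\},\qquad A_2=\{v\in B(c_2,\delta):d(v,c_1)\ge\sigma\}.$$

Build a bipartite graph on disjoint copies of $A_1$ and $A_2$, joining $u\in A_1$ to $v\in A_2$ whenever $d(u,v)<\sigma$. This includes the case $u=v$. Compute a maximum independent set by bipartite matching, and take its two sides as clusters.

**Theorem 4.1.** For $k=2$, robust maxmin split can be solved exactly, and robust MRSD can be approximated within a factor of 2, in polynomial time.

**Proof.** Let $\{C_1,C_2\}$ be a witness for $(\sigma,\delta)$, and consider a choice with $c_i\in C_i$. Then $C_i\subseteq A_i$, and the witness is an independent set of size at least $m$. The vertices $c_1,c_2$ are isolated, so every maximum independent set contains both. The output is thus feasible, with split at least $\sigma$ and diameter at most $2\delta$. For robust maxmin split, take $\delta=d(V)$. □

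### 4.2 A Local Search for Multipartition

Let $\mathcal A$ be a family of subsets of $V$, called *regions*. The local search maintains small clusters inside the regions, and marks some objects to certify that there are enough of these clusters.

**Definition 4.1.** A *state* consists of a $\sigma/2$-separated family of nonempty sets, called *pieces*, and a set $T$ of *anchors*. Each piece lies in a region and contains at most one anchor. The union $S$ of the pieces contains $T$.

**Definition 4.2.** A *move* is a pair $(c,X)$ with $c\in X\subseteq A$ for some $A\in\mathcal A$. To apply it, delete $N(X)$ from every piece and from $T$, and drop the empty pieces. Then add $X$ as a new piece and $c$ as a new anchor.

A move turns a state into a state. It may destroy many anchors, but it creates only one. For an integer $\mu\ge0$, define the potential

$$\Psi=(k+1)(|S|-m)+\mu(|T|-k).\qquad(2)$$

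Let $\pi(v)=(k+1)\mathbf 1[v\in S]+\mu\mathbf 1[v\in T]$. The move $(c,X)$ changes $\Psi$ by

$$(k+1)|X|+\mu-\sum_{v\in N(X)}\pi(v).\qquad(3)$$

The move is *improving* if (3) is positive. By Lemma 4.2, at most $n|\mathcal A|$ minimum cuts find an improving move or show that none exists. The search is shown in Fig. 1.

```
Procedure: Grow(regions, σ)
μ ← 0;  start with no pieces and no anchors;
while (there is an improving move)
    apply it;
end while
return the state;

Algorithm: Expand(regions, σ)          /* at most k regions */
start from the state Grow(regions, σ), with μ = 0;
while (|T| < k)
    if (there is an improving move) apply it;
    else μ ← μ + 1;
    if (μ > (k+1)n) return failure;
end while
while (there are more than k pieces)
    merge two pieces that lie in a common region;
end while
return the pieces;
```

*Figure 1.* The local search.

**Lemma 4.3.** Let $X_1,\dots,X_q$ be nonempty $\sigma$-separated sets, each contained in a region. If there is no improving move, then

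$$(k+1)|S|+\mu|T|\ \ge\ (k+1)\sum_{i=1}^q|X_i|+\mu q.$$

In particular, *Grow* returns a state with $|S|\ge\sum_i|X_i|$.

**Proof.** Choose $c_i\in X_i$. For each move $(c_i,X_i)$, the quantity (3) is at most 0. Add these $q$ inequalities. By Lemma 4.1, the prices that occur sum to at most $\sum_{v\in V}\pi(v)=(k+1)|S|+\mu|T|$. □

Lemma 4.3 controls only a weighted sum of the numbers of objects and anchors. The next lemma obtains both numbers separately, by stopping the search at the first moment when it has $k$ anchors.

**Lemma 4.4.** Let $|\mathcal A|\le k$. Then *Expand* runs in polynomial time. Suppose further that some feasible clustering $P^*$ has $s(P^*)\ge\sigma$ and has every cluster inside a region. Then *Expand* returns a feasible clustering with split at least $\sigma/2$ and with every cluster inside a region.

**Proof.** *The runtime.* Each move of *Grow* increases $|S|$, so there are at most $n$ such moves. If the first loop of *Expand* is entered, it starts with $\Psi\ge-(k+1)n$. Throughout this loop $|T|\le k$, so $\Psi\le(k+1)n$. There are $O(kn)$ increments of $\mu$, each lowering $\Psi$ by $k-|T|\le k$. Each move raises the integer $\Psi$ by at least 1. Hence the loop has $O(k^2n)$ iterations.

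*The search does not fail.* Apply Lemma 4.3 to the clusters of $P^*$. It shows that

$$\Psi\ge0\quad\text{whenever there is no improving move.}\qquad(4)$$

Just before an increment we have $\Psi\ge0$ and $|T|\le k-1$. By (2), $\mu\le(k+1)(|S|-m)<(k+1)n$. So $\mu$ never exceeds $(k+1)n$.

*The two budgets.* After *Grow* we have $|S|\ge m$. If also $|T|\ge k$, the first loop is skipped and both inequalities hold.

Otherwise, we claim that $\Psi\ge-k$ throughout the loop. This is true initially by (4), and moves increase $\Psi$. An increment occurs only when $\Psi\ge0$, and lowers it by at most $k$. This proves the claim.

A move adds at most one anchor, so the loop ends with $|T|=k$ exactly. The second term of (2) then vanishes, and

$$(k+1)(|S|-m)\ge-k.$$

Since $|S|-m$ is an integer, $|S|\ge m$.

*The merging.* The anchors lie in distinct pieces, so there are at least $k$ pieces. While there are more than $k$, two lie in a common region because $|\mathcal A|\le k$. Merging them preserves $S$, the separation, and containment in a region. We end with exactly $k$ clusters. □

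**Theorem 4.2.** Robust maxmin split has a factor of 2 approximation algorithm whose runtime is polynomial in the input size, for all $k$ and $z$.

**Proof.** Apply Lemma 4.4 with $\mathcal A=\{V\}$ and with $\sigma$ equal to the optimal split. □

For $z=n-k$ all optimal clusters may be taken to be single objects, and Theorem 4.2 recovers the factor of 2 for max-min dispersion [Ravi et al., 1994].

**Theorem 4.3.** For every attainable pair $(\sigma,\delta)$, a feasible clustering with split at least $\sigma/2$ and diameter at most $2\delta$ can be found in time $n^{k+O(1)}$. Hence robust MRSD has a polynomial-time factor of 4 approximation algorithm for every fixed $k$.

**Proof.** For all $c_1,\dots,c_k\in V$, run *Expand* with the regions $B(c_i,\delta)$. When $c_i$ lies in the $i$th cluster of a witness for every $i$, Lemma 4.4 applies. Every region has diameter at most $2\delta$. □

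By Theorem 3.1, the factors in Theorems 4.1–4.3 cannot be improved in the cases listed in Table 1 unless P = NP. By Theorem 3.2, the exponent in Theorem 4.3 cannot be reduced to $o(k)$ under ETH.

### 4.3 An Approximation Algorithm for Any Number of Clusters

When $k$ is large, we cannot enumerate the regions. We build them around greedily chosen sets, called *cores*, as shown in Fig. 2.

```
Procedure: Cores(δ, τ)                                  /* τ > 0 */
U ← V;  l ← 0;
while (l < k and U ≠ ∅)
    l ← l + 1;
    choose r in V that maximizes |B(r, δ) ∩ U|;
    K_l ← B(r, δ) ∩ U;
    delete from U all v with dMin({v}, K_l) < τ;
end while
return K_1, ..., K_l;

Algorithm: Robust_Multipartition(σ, δ)
K_1, ..., K_l ← Cores(δ, δ + σ);
A_j ← {v : dMin({v}, K_j) < 2δ + σ} for j = 1, ..., l;
if (l < k) return Expand({A_1, ..., A_l}, σ);
K ← the union of the cores;
D_j ← A_j minus K and minus all N(K_i) with i ≠ j, for j = 1, ..., k;
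run Grow({D_1, ..., D_k}, σ);
assign each piece to one index j such that D_j contains it;
return the k clusters formed by K_j and the pieces assigned to j;
```

*Figure 2.* An approximation algorithm for arbitrary $k$.

In the following lemmas, $\{C_1,\dots,C_k\}$ is a witness for $(\sigma,\delta)$.

**Lemma 4.5.** The cores returned by *Cores*$(\delta,\tau)$ are nonempty and $\tau$-separated, and have diameter at most $2\delta$. If $C_i\subseteq U$ when $K_j$ is chosen, then $|K_j|\ge|C_i|$.

**Proof.** The first statement follows from the construction. For the second, $C_i\subseteq B(r,\delta)\cap U$ for every $r\in C_i$. □

When the split is large compared with the diameter, the cores alone form a good clustering.

**Lemma 4.6.** If $\sigma>2\delta$, then *Cores*$(\delta,\sigma/2-\delta)$ returns a feasible clustering with split at least $\sigma/2-\delta$ and diameter at most $2\delta$.

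**Proof.** Put $\tau=\sigma/2-\delta$, and assume $|C_1|\ge\dots\ge|C_k|$. Two objects deleted in the same iteration are at distance less than $\tau+2\delta+\tau=\sigma$. So each iteration deletes objects from at most one witness cluster.

Before iteration $j\le k$, one of $C_1,\dots,C_j$ is therefore still contained in $U$. Hence iteration $j$ takes place, and $|K_j|\ge|C_j|$ by Lemma 4.5. The $k$ cores thus cover at least $m$ objects. Lemma 4.5 gives the bounds on split and diameter. □

In general, one core may be close to many witness clusters. *Robust_Multipartition* instead ensures that each witness cluster is close to at most one core.

**Lemma 4.7.** *Robust_Multipartition*$(\sigma,\delta)$ returns, in polynomial time, a feasible clustering with split at least $\sigma/2$ and diameter at most $6\delta+2\sigma$.

**Proof.** The runtime follows from the bounds in the proof of Lemma 4.4. Every output cluster lies in some $A_j$, and

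$$d(A_j)\le(2\delta+\sigma)+2\delta+(2\delta+\sigma)=6\delta+2\sigma.$$

Call $C_i$ *reached* if $dMin(C_i,K_j)<\delta+\sigma$ for some $j$. In that case $C_i\subseteq A_j$, since $d(C_i)\le\delta$. A cluster that is not reached stays inside $U$ throughout the procedure *Cores*.

*The case $l<k$.* The procedure ended with $U=\emptyset$, so every $C_i$ is reached. Lemma 4.4 gives the result.

*The case $l=k$.* Each output cluster contains a core and is therefore nonempty. The cores are $(\delta+\sigma)$-separated and the pieces are $\sigma/2$-separated. A piece assigned to $j$ avoids $N(K_i)$ for all $i\ne j$. Hence the split is at least $\sigma/2$. It remains to count the covered objects.

A witness cluster meets at most one of $N(K_1),\dots,N(K_k)$. Otherwise two cores would be at distance less than $\sigma/2+\delta+\sigma/2$, contradicting Lemma 4.5.

Let $C_i$ be reached. If it meets some $N(K_j)$, then $C_i\subseteq A_j$ and it meets no other core's neighborhood, so $C_i\setminus K\subseteq D_j$. If it meets none, then $C_i\setminus K\subseteq D_j$ for any $j$ with $C_i\subseteq A_j$.

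Let $R$ be the union of the reached clusters. Apply Lemma 4.3 to the nonempty sets $C_i\setminus K$ with $C_i$ reached. The union $S$ of the pieces returned by *Grow* then satisfies $|S|\ge|R\setminus K|$. Since $S\cap K=\emptyset$, the output covers

$$|K|+|S|\ \ge\ |K|+|R\setminus K|\ =\ |R|+|K\setminus R|\qquad(5)$$

objects.

Suppose $q$ clusters are reached. Each meets at most one core, so at least $k-q$ cores are disjoint from $R$. By Lemma 4.5, each of these cores is at least as large as each of the $k-q$ clusters that are not reached. Thus $|K\setminus R|$ is at least the total size of those clusters, and (5) is at least $\sum_i|C_i|\ge m$. □

Lemmas 4.6 and 4.7 together give the main theorem.

**Theorem 4.4.** Robust MRSD has a deterministic polynomial-time approximation algorithm with factor $12+4\sqrt6<22$, for all $k$ and $z$.

**Proof.** For every pair of weights $(\sigma,\delta)$, run *Robust_Multipartition*. If $\sigma>2\delta$, also run *Cores*$(\delta,\sigma/2-\delta)$. Return the feasible output with the largest ratio.

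Consider the pair given by an optimal clustering, and let $\rho=\sigma/\delta$. If $\rho\le\sqrt6$, Lemma 4.7 gives a ratio of at least

$$\frac{\sigma/2}{6\delta+2\sigma}=\frac{\rho}{12+4\rho}\ge\frac{\rho}{12+4\sqrt6}.$$

If $\rho>\sqrt6$, Lemma 4.6 gives a ratio of at least

$$\frac{\sigma/2-\delta}{2\delta}=\frac\rho4\left(1-\frac2\rho\right)\ge\frac\rho4\left(1-\frac2{\sqrt6}\right)=\frac{\rho}{12+4\sqrt6}.\qquad\square$$

The same lemmas approximate the whole trade-off between the two criteria. For any attainable $(\sigma,\delta)$, use Lemma 4.7 if $\sigma\le4\delta$ and Lemma 4.6 otherwise. The result is a feasible clustering with split at least $\sigma/4$ and diameter at most $14\delta$.

## 5. Conclusion

We have shown that the split, and its ratio to the diameter, can be approximated within constant factors with exactly $k$ clusters and at most $z$ outliers. The factors are optimal for the split at every $k$, and for the ratio at every fixed $k$. For the ratio with $k$ in the input, the best factor lies between 5 and $12+4\sqrt6$, and we have not determined it. Our results are theoretical: the runtimes have not been optimized, and we report no experiments. Requiring every individual cluster to be large, as Har-Peled and Rogge do, is a further constraint that our algorithms do not handle.
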